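# The exact order of the remainder in the stochastic expansion of principal component projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear expansion of the projection onto the first $J$ sample principal components. The $N$ observations are i.i.d., their standardized scores are independent with bounded 24th moments, and $J$ is at most a small multiple of $N$. For every spectrum with $\lambda_J>\lambda_{J+1}$, we determine the mean squared remainder up to constants and an additive $N^{-2}$. When $J=o(N)$ and the linear term is nondegenerate, this gives a necessary and sufficient condition for the expansion to hold. We also give a trimmed expansion that requires no eigengap.

*Keywords:* Functional data analysis; Principal components; Projection; Repeated eigenvalues; Stochastic expansion

## 1. Introduction

Many procedures in functional data analysis begin by projecting the data onto the first $J$ estimated functional principal components (FPCs). Inference then rests on replacing the estimated projection by a linear function of the sample covariance operator. Since $J$ usually grows with the sample size $N$, one needs to know how accurate this replacement is and when it fails.

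The asymptotic theory of FPCs goes back to Dauxois et al. (1982), and Hall and Hosseini-Nasab (2006) expanded eigenfunctions with distinct eigenvalues. Petrovich and Reimherr (2017) expanded the whole projection, so that only $\lambda_J$ and $\lambda_{J+1}$ must differ. Arguments that use only the covariance error and this gap give a remainder of order $N^{-1}(\lambda_J-\lambda_{J+1})^{-2}$. Refinements and extensions include Mas and Ruymgaart (2015), Koltchinskii and Lounici (2017), and Bae and Polonik (2026). Dinh et al. (2026) treat a leading block of bounded dimension by separating out a common shift of its eigenvalues.

Closest to our work is the relative perturbation theory of Wahl (2019) and Jirak and Wahl (2020, 2023, 2024). Proposition 1 of Jirak and Wahl (2024) bounds the remainder by $20\sqrt2\,J$ times the square of a resolvent-weighted norm of the covariance error. For polynomially decaying eigenvalues, the relative rank condition of Jirak and Wahl (2020) requires $J\log J\lesssim\sqrt N$. These results give upper bounds and sufficient conditions for the projection expansion.

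We obtain matching upper and lower bounds for every spectrum with $\lambda_J>\lambda_{J+1}$, however small the gap, up to an additive $N^{-2}$. For $\lambda_k=k^{-\beta}$, the mean squared remainder has exact order $(J^2/N)\log(1+J^2/N)$. It is therefore negligible relative to the linear term exactly when $J\le N^{1/2+o(1)}$. After trimming the linear term, the expansion holds for all $J=o(N)$.

Our distributional assumption is stronger than those of Petrovich and Reimherr and of Jirak and Wahl. We require i.i.d. observations with independent scores and 24 moments, which includes Gaussian data. We also require $J$ to be at most a small multiple of $N$. We do not claim that these requirements are minimal.

## 2. Background

Let $X_1,\dots,X_N$ be random elements of a real separable Hilbert space $\mathcal H$ with covariance operator $C$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ are summable and may be repeated. Its eigenfunctions $v_k$ form an orthonormal basis, and
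$$X_t-EX_t=\sum_k\sqrt{\lambda_k}\,\eta_{tk}v_k .$$
Put $n=N-1$ and $\hat C=n^{-1}\sum_t(X_t-\bar X)\otimes(X_t-\bar X)$, with eigenpairs $(\hat\lambda_k,\hat v_k)$. For $1\le J<\dim\mathcal H$, let $P_J=\sum_{j\le J}v_j\otimes v_j$ and $\hat P_J=\sum_{j\le J}\hat v_j\otimes\hat v_j$. Ties are broken in any measurable way. We write $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm.

Throughout, $j$ denotes an index at most $J$, and $i,i'$ denote indices above $J$. With $Z_N=\sqrt N(\hat C-C)$, the linear term of Petrovich and Reimherr (2017) is
$$R_{J,N}=\sum_{j}\sum_{i}\frac{\langle Z_N,v_j\otimes v_i\rangle}{\lambda_j-\lambda_i}(v_j\otimes v_i+v_i\otimes v_j).$$
Set $L=N^{-1/2}R_{J,N}$ and $\Delta=\hat P_J-P_J-L$. Define
$$w_{ji}=\frac{\lambda_j\lambda_i}{n(\lambda_j-\lambda_i)^2},\qquad a_j=\sum_iw_{ji},\qquad a_i=\sum_jw_{ji},$$
with $w_{ji}=\infty$ at a tie, and
$$W=\sum_ka_k,\qquad \Psi=\sum_k\min(a_k,a_k^2).$$
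Under the assumption below, $a_k=E\|Lv_k\|^2$ and $W=E\|L\|_{\mathcal S}^2$.

The *trimmed* linear term $L^\circ$ is obtained from $L$ by keeping only the pairs $(j,i)$ with $a_j\le1$ and $a_i\le1$. It is defined even when $\lambda_J=\lambda_{J+1}$.

## 3. Theoretical results

**Assumption 3.1.** The $X_t$ are i.i.d., the scores $\eta_{11},\eta_{12},\dots$ are independent, and $\sup_kE\eta_{1k}^{24}\le K$.

Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$. The same is true of the constant $c_0>0$ below. In asymptotic statements, $J$ and the law of the data may vary with $N$, with $K$ fixed.

**Theorem 3.1.** *Let Assumption 3.1 hold, $J\le c_0N$ and $\lambda_J>\lambda_{J+1}$. Then*
$$E\|\Delta\|_{\mathcal S}^2+N^{-2}\ \asymp\ \sum_k\min(a_k,a_k^2)+\frac JN\sum_ka_k+N^{-2}.\tag{3.1}$$
*If also $NW\ge b>0$, both terms $N^{-2}$ may be deleted, with constants depending on $K$ and $b$.*

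Since $NW=E\|R_{J,N}\|_{\mathcal S}^2$, the last condition says that the linear term does not degenerate. It holds whenever $\lambda_{J+1}/\lambda_J$ is bounded away from zero.

Indices with large $a_k$ are costly in (3.1) because the linear term overshoots there. Trimming removes this effect, and also removes the need for a gap.

**Theorem 3.2.** *Let Assumption 3.1 hold and $J\le c_0N$. The case $\lambda_J=\lambda_{J+1}$ is allowed. Then*
$$E\|\hat P_J-P_J-L^\circ\|_{\mathcal S}^2\ \lesssim\ \sum_k\min(1,a_k^2)+\frac JN\sum_k\min(1,a_k)+N^{-2}.\tag{3.2}$$

Theorem 3.1 shows that the untrimmed expansion is governed by a condition of Lindeberg type.

**Corollary 3.1.** *Let Assumption 3.1 hold, $\lambda_J>\lambda_{J+1}$, $J=o(N)$ and $\liminf NW>0$. The following are equivalent:*

1. $E\|\Delta\|_{\mathcal S}^2=o(W)$;
2. $\|\Delta\|_{\mathcal S}=o_p(W^{1/2})$;
3. $\sum_ka_k1\{a_k>\varepsilon\}=o(W)$ *for every* $\varepsilon>0$.

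**Corollary 3.2.** *Let Assumption 3.1 hold, $\lambda_k=k^{-\beta}$ with $\beta>1$ fixed, and $J\le c_0N$. Put $s=J^2/N$. With constants depending also on $\beta$,*
$$W\asymp s\log(2J),\qquad E\|\Delta\|_{\mathcal S}^2\asymp s\log(1+s),\qquad E\|\hat P_J-P_J-L^\circ\|_{\mathcal S}^2\lesssim\min(s,s^2).$$
*Hence $E\|\Delta\|_{\mathcal S}^2=o(W)$ if and only if $J\le N^{1/2+o(1)}$. In contrast, $E\|\hat P_J-P_J-L^\circ\|_{\mathcal S}^2=o(E\|L^\circ\|_{\mathcal S}^2)$ whenever $J=o(N)$.*

## 4. Proofs

We first treat spectra for which all $a_k$ are small (Sections 4.2–4.4). We then reach the general case by widening the gap artificially (Section 4.5).

Lemma 4.1 is a quantitative form of exact separation (Bai and Silverstein, 1999). Its proof adds rank-one terms while moving the spectral parameter, an idea used in various forms by Srivastava and Vershynin (2013), von Soosten and Warzel (2019), and Cheng and Montanari (2024). Combining contour integrals with Schur complements is standard; see Bloemendal et al. (2016).

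We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Operator entries refer to the basis $(v_k)$.

Project $n^{-1/2}(\eta_{1k},\dots,\eta_{Nk})$ onto $(1,\dots,1)^\perp\cong\mathbb R^n$ and call the result $\xi_k$. The $\xi_k$ are independent, and $E\xi_k\xi_k^T=I/n$. If $Yv_k=\sqrt{\lambda_k}\xi_k$, then $\hat C=Y^*Y$ has the same nonzero eigenvalues as
$$\Gamma=YY^*=\sum_k\lambda_k\xi_k\xi_k^T .$$
Moreover, $L_{ji}=\sqrt{nw_{ji}}\,\xi_j^T\xi_i$.

For a vector $\zeta$ of independent centered variables with bounded $2p$th moments, $p\ge2$, Whittle (1960) gives $\|\zeta^TA\zeta-E\zeta^TA\zeta\|_p\lesssim\|A\|_{\mathcal S}$. Thus, for every deterministic complex matrix $A$,
$$\big\|\xi_k^TA\xi_l-\delta_{kl}\,n^{-1}\operatorname{tr}A\big\|_{12}\lesssim n^{-1}\|A\|_{\mathcal S}.\tag{4.1}$$

### 4.1. Separation of eigenvalues

Call an $n\times n$ matrix $G$ *$\delta$-regular* if $\|G-I\|_{\mathcal S}\le\delta\sqrt n$ and $|\operatorname{tr}G-n|\le\delta\sqrt n$.

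**Lemma 4.1.** *Let $\mathcal I$ be a set of indices, and let $\mu>0$ differ from every $\lambda_k$, $k\in\mathcal I$. With $k$ ranging over $\mathcal I$, put*
$$\theta_k=\frac{\lambda_k}{\mu-\lambda_k},\quad \kappa=\frac1n\sum_k\theta_k^2,\quad \epsilon_*^2=\frac{\max(1,\sup_k\theta_k^2)}n,\quad x_{\mathcal I}(\mu)=\mu\Big(1+\frac1n\sum_k\theta_k\Big),$$
*and $\Gamma_{\mathcal I}=\sum_k\lambda_k\xi_k\xi_k^T$. Fix $\delta\in(0,1)$, and suppose that $\kappa+1/n$ is sufficiently small in terms of $K$ and $\delta$. Then, outside an event of probability $O_{K,\delta}(\epsilon_*^6)$:*

- *$\Gamma_{\mathcal I}$ has exactly $\#\{k\in\mathcal I:\lambda_k>\mu\}$ eigenvalues above $x_{\mathcal I}(\mu)$;*
- *$\mu(x_{\mathcal I}(\mu)-\Gamma_{\mathcal I})^{-1}$ exists and is $\delta$-regular.*

*Proof.* Rescale so that $\mu=1$, enumerate $\mathcal I$, and put $\epsilon_k=|\theta_k|/\sqrt n$. Define
$$M_l=I+\sum_{k\le l}\Big(\frac{\theta_k}nI-\lambda_k\xi_k\xi_k^T\Big),\qquad \tau_r(l)=\operatorname{tr}\big(\sqrt n\,M_l\big)^{-r}.$$
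Initially $\tau_1=\sqrt n$, $\tau_2=1$ and $\tau_4=1/n$. At step $l$, put
$$G=(M_{l-1}+\theta_lI/n)^{-1},\qquad \chi_l=\theta_l(\xi_l^TG\xi_l-1).$$
Stop as soon as $|\chi_l|>1/2$, or as soon as $\tau_1$ or $\tau_2$ differs from its initial value by more than $\delta^2/3$.

*One step.* Before stopping, $\|M_{l-1}^{-1}\|_{\mathcal S}^2\le2n$. So adding $\theta_lI/n$ preserves the inertia, and $\|G\|_{\mathcal S}+|\operatorname{tr}G-n|\lesssim\sqrt n$. By (4.1), conditionally on the past, $\|\chi_l\|_{12}\lesssim\epsilon_l$.

We have $1-\lambda_l\xi_l^TG\xi_l=(1-\lambda_l)(1-\chi_l)$. Hence, if $|\chi_l|\le1/2$, the step creates a negative eigenvalue exactly when $\lambda_l>1$, and
$$M_l^{-1}=G+\frac{\theta_l}{1-\chi_l}G\xi_l\xi_l^TG.\tag{4.2}$$

Write $U=G/\sqrt n$ and $q_r=n\xi_l^TU^r\xi_l$. Then $\|U\|_{\mathcal S}\lesssim1$ and, conditionally, $\|q_r\|_{12}\lesssim\operatorname{tr}|U|^r$. Expanding the traces gives, on $\{|\chi_l|\le 1/2\}$,
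$$\tau_r(l)-\tau_r(l-1)=\frac{r\theta_l}{\sqrt n}\big(q_{r+1}-\operatorname{tr}U^{r+1}\big)+e_{r,l},$$
where
$$|e_{r,l}|\lesssim\epsilon_l|\chi_lq_{r+1}|+\epsilon_l^2(1+q_2^2)\qquad(r=1,2),$$
$$|e_{4,l}|\lesssim\epsilon_l|\chi_lq_5|+\epsilon_l^2\big(\tau_4(l-1)+q_2q_4\big)+\epsilon_l^4q_2^4 .$$
The last bound uses $|\operatorname{tr}(U+V)^4-\operatorname{tr}U^4-4\operatorname{tr}U^3V|\lesssim\operatorname{tr}U^2V^2+\operatorname{tr}V^4$ for symmetric $V$.

Set $e_{r,l}=0$ when $|\chi_l|>1/2$, and set both terms of the increment to zero at all later steps once the process has stopped. The first term is a martingale difference. Its conditional $L^{12}$ norm is $\lesssim\epsilon_l\tau_4(l-1)^{1/2}$ for $r=1,2$, and $\lesssim\epsilon_l\tau_4(l-1)$ for $r=4$. Also, conditionally,
$$\|e_{r,l}\|_6\lesssim\epsilon_l^2\quad(r=1,2),\qquad \|e_{4,l}\|_3\lesssim\epsilon_l^2\tau_4(l-1)+\epsilon_l^4 .$$

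*Summing the steps.* Let $b$ be the supremum over $l$ of $\|\tau_4(l-1)1\{\text{step }l\text{ is reached}\}\|_3$, so that $b\le4$. Burkholder's inequality gives
$$b\lesssim n^{-1}+\sqrt\kappa\,b+\sum_l\epsilon_l^4,$$
and hence $b\lesssim\epsilon_*^2$.

For $r=1,2$, the conditional means of the $e_{r,l}$ have absolute sum $O(\kappa)\le\delta^2/6$. By the Burkholder and Doob inequalities, the supremum of the remaining martingale has $L^6$ norm
$$\lesssim\Big(\kappa b+\sum_l\epsilon_l^4\Big)^{1/2}\lesssim\epsilon_* .$$
The probability of ever stopping is therefore $\lesssim\epsilon_*^6+\sum_l\epsilon_l^{12}\lesssim\epsilon_*^6$.

If we never stop, the inverses stay bounded and $M_l\to x_{\mathcal I}(1)-\Gamma_{\mathcal I}$, so the inertia and the trace bounds pass to the limit. Finally, use $\|G-I\|_{\mathcal S}^2=\operatorname{tr}G^2-2\operatorname{tr}G+n$. ∎

### 4.2. The separated case

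Put $g=\log(\lambda_J/\lambda_{J+1})$ and $\rho=\sum_ka_k^2+JW/n+n^{-2}$.

**Proposition 4.1.** *There is $c_1=c_1(K)\in(0,1)$ with the following property. If $\max_ka_k\le c_1$ and $J\le c_1n$, there is an event $\Omega$ with $P(\Omega^c)\lesssim(n\min(1,g)^2)^{-3}$ on which*
$$\hat\lambda_J^{1/2}-\hat\lambda_{J+1}^{1/2}\gtrsim\lambda_J^{1/2}-\lambda_{J+1}^{1/2},$$
*and such that*
$$\big\|1_\Omega\|\Delta\|_{\mathcal S}\big\|_3^2\lesssim\rho,\qquad \frac{JW}n\lesssim E1_\Omega\|\Delta\|_{\mathcal S}^2+\sum_ka_k^2+n^{-2}.$$

We assume these hypotheses through Section 4.4. We first fix a small absolute constant $\delta$, and then choose $c_1$ small in terms of $\delta$ and $K$.

Rescale the data so that
$$\min\Big\{\frac{\lambda_J+\lambda_{J+1}}2,\ 2\sum_i\lambda_i\Big\}=1 .$$
Use the notation of Lemma 4.1 with $\mu=1$ and all indices, and write $x=x_{\mathcal I}(1)$. Put
$$d_k=|\lambda_k-1|,\qquad \omega_k=\frac{\lambda_k}{nd_k^2},\qquad \alpha=\sum_k\omega_k .$$
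We claim that
$$\alpha\lesssim c_1,\qquad \alpha^2\lesssim\rho,\qquad \omega_k+\frac1{nd_k^2}\lesssim a_k+\frac1n,\qquad \epsilon_*^2\lesssim\frac1{n\min(1,g)^2}.\tag{4.3}$$

Suppose first that $\lambda_J\le3\lambda_{J+1}$. Then $1$ is the midpoint of the gap. So $d_k\gtrsim g$, $\omega_j\le8w_{j,J+1}$ and $\omega_i\le8w_{Ji}$, which gives (4.3).

Otherwise, every $d_k\ge1/2$. Since $2\sum_i\lambda_i\ge1$, we get $\sum_j\omega_j\le9\sum_j(n\lambda_j)^{-1}\lesssim\min(J/n,W)$. Since either $\sum_i\lambda_i=1/2$ or $\lambda_J\le2$, we get $\sum_i\omega_i\le4\sum_i\lambda_i/n\lesssim1/n+a_J$. Again (4.3) follows.

Also $\kappa\le2\alpha+4J/n$ and $|x-1|\le\alpha+\kappa$. Thus $\kappa$ and $\epsilon_*$ are as small as we wish, and $|x-1|\le\delta$.

For a set $S$ of at most two indices, let $\Gamma^S=\Gamma-\sum_{k\in S}\lambda_k\xi_k\xi_k^T$ and $G^S(z)=(z-\Gamma^S)^{-1}$. Put $\tilde d_k=|\max(\lambda_k,1/2)-1|$. Call an index $k\le n$ *displaced* if
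$$\hat\lambda_k<x+\tilde d_k/4\quad(k\le J),\qquad\text{or}\qquad\hat\lambda_k>x-\tilde d_k/4\quad(k>J).$$
Let $\mathcal N$ be the number of displaced indices.

**Lemma 4.2.** *We have $\|\mathcal N\|_3\lesssim1$. Moreover, there is an event $\Omega$ with $P(\Omega^c)\lesssim\epsilon_*^6$ on which:*

*(a) $\hat\lambda_J\ge x+d_J/4$ and $\hat\lambda_{J+1}<x$;*

*(b) $G^S(x)$ is $\delta$-regular for all $|S|\le2$;*

*(c) $\lambda_k\langle v_k,|x-\hat C|^{-1}v_k\rangle\lesssim\sqrt n$ for all $k$.*

*Proof.* Fix $k$. If $k\le J$, let $\mathcal I$ omit $k+1,\dots,J$ and put $\mu_k=1+\tilde d_k/2$. If $k>J$, let $\mathcal I$ omit $J+1,\dots,k-1$ and put $\mu_k=1-\tilde d_k/2$.

For $l\in\mathcal I$ and $\mu$ between $1$ and $\mu_k$, we have $|\lambda_l-\mu|\ge d_l/2$. Hence
$$x_{\mathcal I}'(\mu)=1-\frac1n\sum_{l\in\mathcal I}\theta_l(\mu)^2\ge1-4\kappa\ge\frac12 .$$
The signs of the omitted $\theta_l$ then give $x_{\mathcal I}(\mu_k)\ge x+\tilde d_k/4$ if $k\le J$, and $x_{\mathcal I}(\mu_k)\le x-\tilde d_k/4$ if $k>J$.

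Also $|\lambda_l-\mu_k|\ge\tilde d_k/2$, so $|\theta_l(\mu_k)|\lesssim1+|\theta_k|$. Apply Lemma 4.1 at $\mu_k$. For $k\le J$ use $\Gamma\succeq\Gamma_{\mathcal I}$, and for $k>J$ use $\operatorname{rank}(\Gamma-\Gamma_{\mathcal I})\le k-1-J$. This yields
$$P(k\text{ is displaced})\lesssim\{(1+\theta_k^2)/n\}^3 .$$
Summing cube roots over $k\le n$ gives $\|\mathcal N\|_3\lesssim1+\kappa$.

Put $\delta_1=\delta/20$. Outside probability $O(\epsilon_*^6)$, (a) holds and $G^\emptyset(x)$ is $\delta_1$-regular. We work on this event.

Let $z_0=x+\sqrt{-1}\,n^{-1/2}$. The difference $G^S(z_0)-G^\emptyset(z_0)$ has rank at most two and norm at most $2\sqrt n$. Hence every $G=G^S(z_0)$ satisfies
$$\|G\|_{\mathcal S}+|\operatorname{tr}G-n|\le20\sqrt n.\tag{4.4}$$

Say that $\xi_k$ *fits* $G$ if $|\theta_k(\xi_k^TG\xi_k-1)|\le1/2$ and $\epsilon_k\|G\xi_k\|^2\le\delta_1$. If $G$ is independent of $\xi_k$ and satisfies (4.4), then (4.1) shows that this fails with probability $O(\epsilon_k^{12})$. After discarding probability $O(\sum_k\epsilon_k^{12})$, we may therefore assume that:

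- each $\xi_k$ fits $G^{\{k\}}(z_0)$;
- for each $k\ne l$, at least one of $\xi_k,\xi_l$ fits $G^{\{k,l\}}(z_0)$.

The second assertion uses the conditional independence of $\xi_k$ and $\xi_l$.

By the identity (4.2), adding a fitting vector changes the resolvent by at most $2\delta_1\sqrt n$ in norm. Thus $\|G^S(z_0)\|\le6\delta_1\sqrt n$, which implies $\|G^S(x)\|\le7\delta_1\sqrt n$. So $G^S(x)-G^\emptyset(x)$ has trace norm at most $18\delta_1\sqrt n$. This proves (b).

We may now also assume that each $\xi_k$ fits $G^{\{k\}}(x)$. For $\lambda_k\le2$, (c) follows from (b). For $\lambda_k>2$, we have $1\le|\theta_k|\le2$. Consider
$$f(y)=\lambda_ky\,(y-\hat C)^{-1}_{kk}=\big(\lambda_k^{-1}-\xi_k^TG^{\{k\}}(y)\xi_k\big)^{-1}.$$
Fitting gives $|f(x)|\le4$ and $-f'(x)=f(x)^2\|G^{\{k\}}(x)\xi_k\|^2\lesssim\sqrt n$. For $u\ge0$ we have $|x-u|^{-1}\le(x-u)^{-1}+2u(x-u)^{-2}$. Hence the quantity in (c) is at most $f(x)/x-2f'(x)$. ∎

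### 4.3. A deterministic lemma

Let $A\succeq0$ be an $n\times n$ matrix, put $G(z)=(z-A)^{-1}$, and suppose that $G(x)$ is $\delta$-regular. Sums over $\gamma$ run over the eigenvalues of $A$, and $J_A$ is the number of these above $x$. Write $\bar u=|u-x|$, and let $\operatorname{av}$ denote the average over the circle $|z|=x$.

Define
$$m(z)=\frac{\operatorname{tr}G(z)}n,\qquad \phi_k=\frac1{1-\lambda_km},\qquad F_{kl}=\operatorname{av}(\phi_k\phi_lG),\qquad B_{ji}=I+(\lambda_j-\lambda_i)F_{ji}.$$
The side *opposite* to $k$ is $O_k=[0,x)$ for $k\le J$, and $O_k=(x,\infty)$ for $k>J$. Put
$$h_k(\gamma)=\frac{\lambda_k\gamma}{n(\bar\gamma+d_k)^2}1\{\gamma\in O_k\},\qquad \hat a_k=\sum_\gamma h_k(\gamma).$$

**Lemma 4.3.** *With absolute constants:*

*(i) $|\phi_k(z)|\lesssim(d_k+|z-x|)^{-1}$ for $|z|=x$;*

*(ii) $|1-\operatorname{av}\phi_i|\lesssim\hat a_i$, and $n^{-2}\lambda_i\lambda_{i'}\|F_{ii'}\|_{\mathcal S}^2\lesssim\sum_\gamma h_i(\gamma)h_{i'}(\gamma)$;*

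*(iii) $n^{-1}\|B_{ji}\|_{\mathcal S}^2+\hat a_j+\hat a_i\asymp J_A/n+\hat a_j+\hat a_i$.*

*Proof.* Regularity gives $J_A\le\delta^2n$ and
$$\hat\alpha:=\frac1n\sum_\gamma\frac{\gamma}{\bar\gamma^2}=\frac{\operatorname{tr}\{xG(x)^2-G(x)\}}n\lesssim\delta .$$
On the circle, $|z-u|\ge|x-u|$ for all $u\ge0$.

*Proof of (i).* Let $\zeta=1+z-x$. The identity
$$G(z)-\zeta^{-1}I=\zeta^{-1}G(z)G(x)^{-1}\{G(x)-I\}$$
shows that the left side has Hilbert–Schmidt norm $O(\delta\sqrt n)$. Consequently,
$$m(z)=m(x)-(z-x)\,n^{-1}\operatorname{tr}G(z)G(x)=\zeta^{-1}+O\big(\delta n^{-1/2}+\delta|z-x|\big).$$

Next, $|\zeta|\asymp1$ and $|\zeta-\lambda_k|\gtrsim d_k+|z-x|$. The latter is clear for $\lambda_k<1/2$. Otherwise it follows from $|z-y|^2=(x-y)^2+(y/x)|z-x|^2$ with $y=\lambda_k+x-1$. The error in $1-\lambda_km(z)$ is $O(\delta)(d_k+|z-x|)$, because $\lambda_kn^{-1/2}=\epsilon_kd_k$ and $\lambda_k\le1+d_k$. This proves (i).

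*Spectral measures.* Work in an eigenbasis of $A$, and let $e=n^{-1/2}(1,\dots,1)^T$. Then $\|f(A)e\|^2=n^{-1}\|f(A)\|_{\mathcal S}^2$ and $e^Tf(A)e=n^{-1}\operatorname{tr}f(A)$. Let $\nu_k$ be the spectral measure, at the first coordinate vector, of the positive semidefinite matrix
$$\begin{pmatrix}\lambda_k&\sqrt{\lambda_k}\,e^TA^{1/2}\\ \sqrt{\lambda_k}\,A^{1/2}e&A\end{pmatrix}.$$
By the Schur complement formula,
$$\int\frac{\nu_k(du)}{z-u}=\frac{\phi_k(z)}z=\frac1{H_k(z)},\qquad H_k(z)=z-\lambda_k-\frac{\lambda_k}n\sum_{\gamma>0}\frac\gamma{z-\gamma}.$$
By (i), $\nu_k$ has no atom at $x$. Also $\operatorname{av}\phi_k=\nu_k([0,x))$.

The atoms $u$ of $\nu_k$ are zeros of $H_k$. The corresponding unit eigenvectors have first coordinate $\nu_k(\{u\})^{1/2}$, and their other coordinates are this number times $\sqrt{\lambda_k\gamma/n}/(u-\gamma)$, read as zero when $\gamma=0$. Bessel's inequality therefore gives, for any real function $f$,
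$$\int\Big(\frac{\lambda_k}n\sum_{\gamma>0}\frac{\gamma f(\gamma)}{u-\gamma}\Big)^2\nu_k(du)\le\frac{\lambda_k}n\sum_\gamma\gamma f(\gamma)^2.\tag{4.5}$$

*The key estimate.* We show that, for every $y>0$,
$$\int_{O_k}\frac{\nu_k(du)}{(\bar u+y)^2}\le144\sum_\gamma\frac{h_k(\gamma)}{(\bar\gamma+y)^2}.\tag{4.6}$$
Letting $y\to\infty$ then gives $\nu_k(O_k)\lesssim\hat a_k$, and with it the first claim of (ii).

Drop the index $k$. Put $\ell=\max(1,\lambda)$ and $d'=d/\ell$, and let $\sum'$ run over positive $\gamma\in O_k$. The number $H(x)=x(1-\lambda m(x))$ has the sign of $1-\lambda$ and modulus at least $d/2$. For an atom $u\in O_k$,
$$-\frac{H(x)}{u-x}=1+\frac\lambda n\sum_{\gamma>0}\frac\gamma{(u-\gamma)(x-\gamma)}.$$
The left side is at most $-d/(2\bar u)$, and the terms with $\gamma\notin O_k$ are positive. Hence
$$\frac\lambda n{\sum}'\frac{\gamma\bar u}{(\bar u-\bar\gamma)\bar\gamma}\ge\bar u+\frac d2 .$$
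Use the identity
$$\frac{\bar u+d'}{(\bar u-\bar\gamma)(\bar\gamma+d')}=\frac{\bar u}{(\bar u-\bar\gamma)\bar\gamma}-\frac{d'}{\bar\gamma(\bar\gamma+d')},$$
together with $\lambda d'\hat\alpha\le d/4$ and $\ell(\bar u+d')\le3(\bar u+d)$. The last inequality holds because $\bar u\le x$ when $\lambda>1$. We obtain
$$\frac\lambda n{\sum}'\frac{\gamma}{(\bar u-\bar\gamma)(\ell\bar\gamma+d)}\ge\frac1{12}.$$
Since
$$\frac{\bar u+y}{(\bar u-\bar\gamma)(\bar\gamma+y)}=\frac1{\bar u-\bar\gamma}+\frac1{\bar\gamma+y}\ge\frac1{\bar u-\bar\gamma},$$
inequality (4.5) with $f(\gamma)=1\{\gamma\in O_k\}/\{(\ell\bar\gamma+d)(\bar\gamma+y)\}$ proves (4.6).

*Proof of (ii).* Put $A_k=A+\lambda_kee^T$. Then $(z-A_k)^{-1}e=\phi_k(z)G(z)e$, and the spectral measure of $A_k$ at $e$ is $\sigma_k(du)=u\,\nu_k(du)/\lambda_k$. Write $\int_+$ and $\int_-$ for integrals over $(x,\infty)$ and $[0,x)$. By residues,
$$\psi_k(u):=\operatorname{av}\frac{\phi_k(z)}{z-u}=-\int\frac{\nu_k(du')}{|u-u'|},$$
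where $u'$ ranges over the side of $x$ not containing $u$.

For $u>x$ and $k>J$, we claim that
$$\int_-\frac{(\nu_k+\sigma_k)(du')}{(u-u')^2}\lesssim\frac1{(\bar u+d_k)^2}.\tag{4.7}$$
This is immediate if $\bar u>1$, since $d_k\le1$. Otherwise, choose $z$ on the circle with $|z-x|=\bar u$, so that $|z-u'|\le u-u'$. Then (4.7) follows from (i) and the bounds
$$\int\frac{\nu_k(du')}{|z-u'|^2}=\frac{\operatorname{Im}H_k(z)}{|H_k(z)|^2\operatorname{Im}z}\le\frac{1+\hat\alpha}{x^2}|\phi_k(z)|^2,$$
$$\int\frac{\sigma_k(du')}{|z-u'|^2}=|\phi_k(z)|^2\|G(z)e\|^2\lesssim|\phi_k(z)|^2 .$$

Now $F_{ii'}e=\psi_{i'}(A_i)e$. Jensen's inequality, (4.7), and the bound $\nu_{i'}\lesssim\sigma_{i'}$ on $(x,\infty)$ give
$$\frac{\|F_{ii'}\|_{\mathcal S}^2}n=\int\psi_{i'}^2\,d\sigma_i\lesssim\int_+\frac{\sigma_i(du)}{(\bar u+d_{i'})^2}+\int_+\frac{\sigma_{i'}(du)}{(\bar u+d_i)^2}.$$
For $u>x$ and $0<d\le1$,
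$$\frac u{(\bar u+d)^2}\asymp\frac1{(\bar u+d)^2}+\int_d^\infty\frac{dy}{(\bar u+y)^2}.$$
So (4.6) bounds each of the two integrals by a multiple of
$$\frac1n\sum_{\gamma>x}\frac{\gamma^2}{(\bar\gamma+d_i)^2(\bar\gamma+d_{i'})^2}.$$
This proves (ii).

*Proof of (iii).* Since $(\lambda_j-\lambda_i)\phi_j\phi_i=\lambda_j\phi_j-\lambda_i\phi_i$, we have
$$B_{ji}=I+\lambda_j\psi_j(A)-\lambda_i\psi_i(A).$$
Also $\psi_k(A)e=\operatorname{av}(z-A_k)^{-1}e=-A_k^{-1}1\{A_k>x\}e$. Therefore
$$\frac1n\|\lambda_k\psi_k(A)\|_{\mathcal S}^2=p_k:=\lambda_k\int_+\frac{\nu_k(du)}u,\qquad-\frac1n\operatorname{tr}\lambda_k\psi_k(A)=\nu_k((x,\infty)).$$
In particular, $p_i\lesssim\hat a_i$.

We have $\psi_j\le0$ everywhere, and $-\lambda_j\psi_j(\gamma)\ge p_j$ for $\gamma<x$. The trace identity thus gives $\nu_j((x,\infty))\ge(1-J_A/n)p_j$. It follows that
$$\frac1n\|I+\lambda_j\psi_j(A)\|_{\mathcal S}^2=1-2\nu_j((x,\infty))+p_j\le\nu_j(O_j)+\frac{2J_A}n .$$
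This proves the upper bound.

For the lower bound, keep only the eigenvalues $\gamma>x$ and use $(1-b-c)^2\ge\frac12-2b^2-2c^2$. It suffices to show that
$$\frac1n\sum_{\gamma>x}\lambda_j^2\psi_j(\gamma)^2\le\frac{J_A}{8n}+O(\hat a_j).$$
If $\lambda_j\le2$, then $|\psi_j(\gamma)|\le\nu_j(O_j)/\bar\gamma$, so the left side is $O(\hat a_j)$. If $\lambda_j>2$, then $h_j(\gamma')\le4\gamma'/(n\lambda_j)$. The Cauchy–Schwarz inequality and (4.6) give
$$\lambda_j^2\psi_j(\gamma)^2\lesssim\lambda_j^2\,\hat a_j\sum_{\gamma'}\frac{h_j(\gamma')}{(\bar\gamma')^2}\lesssim\hat\alpha^2 .$$
So each term is at most $1/8$ when $\delta$ is small enough. ∎

### 4.4. Proof of Proposition 4.1

Take $\Omega$ from Lemma 4.2. Its probability is controlled by (4.3). The singular value gap follows from (a) and $d_J\ge(\lambda_J-\lambda_{J+1})/2$.

*An entrywise expansion.* Fix $k,l$, possibly equal, and put $S=\{k,l\}$. Use the notation of Lemma 4.3 for $A=\Gamma^S$. Let $\Omega_S\supseteq\Omega$ be the event that $G^S(x)$ is $\delta$-regular. It is independent of $\xi_k$ and $\xi_l$.

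Let $\Lambda$ be the diagonal matrix of the eigenvalues indexed by $S$, and let $\Xi$ have the corresponding columns $\xi$. Woodbury's identity gives
$$T(z):=z\Lambda^{1/2}\big[(z-\hat C)^{-1}\big]_{SS}\Lambda^{1/2}=(T_0^{-1}-\mathcal E)^{-1},$$
where $T_0=\operatorname{diag}(\lambda_r\phi_r)_{r\in S}$ and $\mathcal E=\Xi^TG^S(z)\Xi-m(z)I$. Thus
$$T=T_0+T_0\mathcal ET_0+T_0\mathcal ET\mathcal ET_0 .$$

On the circle, (4.1) gives $\big\|1_{\Omega_S}\|\mathcal E\|\big\|_{12}\lesssim n^{-1/2}$. On $\Omega$, Lemma 4.2(c) and the Cauchy–Schwarz inequality give $\|T\|\lesssim\sqrt n$. Substituting this into $T=T_0+T_0\mathcal ET$ yields $\|T\|\lesssim\|T_0\|(1+\sqrt n\|\mathcal E\|)$.

On $\Omega$ we also have $I-\hat P_J=\operatorname{av}\,z(z-\hat C)^{-1}$. Therefore
$$(I-\hat P_J)_{kl}=\delta_{kl}\operatorname{av}\phi_k+\sqrt{\lambda_k\lambda_l}\Big(\xi_k^TF_{kl}\xi_l-\delta_{kl}\frac{\operatorname{tr}F_{kl}}n\Big)+r_{kl}.\tag{4.8}$$
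By Lemma 4.3(i),
$$\|1_\Omega r_{kl}\|_3\lesssim\frac{\sqrt{\lambda_k\lambda_l}}n\int_0^3\frac1{(d_k+t)(d_l+t)}\Big(\frac{\lambda_k}{d_k+t}+\frac{\lambda_l}{d_l+t}\Big)dt\lesssim\sqrt{\omega_k\omega_l}.\tag{4.9}$$

*Replacing sample eigenvalues.* The function $h_k$ is monotone on $O_k$, with supremum $x\omega_k$. By interlacing, passing from $\Gamma$ to $\Gamma^S$ changes the number of eigenvalues in any interval by at most two.

If $j$ is not displaced, then $h_i(\hat\lambda_j)\lesssim w_{ji}$ and $h_{j'}(\hat\lambda_j)=0$ for $j'\le J$. If $i$ is not displaced, then $h_{i'}(\hat\lambda_i)=0$ and
$$h_j(\hat\lambda_i)\lesssim w_{ji}+\frac{\hat\lambda_i}{n\lambda_j}.$$
The last term covers the case $\lambda_i<1/2$. Furthermore, $\sum_i\hat\lambda_i\le\sum_i\lambda_i\|\xi_i\|^2$, whose $L^3$ norm is $\lesssim\sum_i\lambda_i\le n\lambda_ja_j$.

Since $\|\mathcal N\|_3\lesssim1$ and $J_A\le J+\mathcal N$, we conclude that
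$$\|\hat a_k\|_3\lesssim a_k+\omega_k,\qquad\|J_A\|_3\lesssim J,\qquad\Big\|\sum_\gamma h_i(\gamma)h_{i'}(\gamma)\Big\|_3\lesssim\sum_jw_{ji}w_{ji'}+\omega_i\omega_{i'}.\tag{4.10}$$

*Upper bound.* By (4.8), on $\Omega$,
$$\Delta_{ji}=-M_{ji}-r_{ji},\qquad M_{ji}=\sqrt{nw_{ji}}\,\xi_j^TB_{ji}\xi_i .$$
Condition on $\Gamma^S$ and apply (4.1), Lemma 4.3, (4.10) and (4.3). This gives
$$\|1_{\Omega_S}M_{ji}\|_3^2\lesssim w_{ji}(J/n+a_j+a_i).\tag{4.11}$$
In the same way,
$$\|1_\Omega\Delta_{ii'}\|_3^2\lesssim\delta_{ii'}a_i^2+\sum_jw_{ji}w_{ji'}+\omega_i\omega_{i'} .$$

The two diagonal blocks of $\Delta$ have the same squared Hilbert–Schmidt norm. Indeed, since $\hat P_J$ and $P_J$ both have rank $J$, each equals $J-2\operatorname{tr}P_J\hat P_J+\operatorname{tr}(P_J\hat P_J)^2$.

Now sum over the entries, using Minkowski's inequality in $L^{3/2}$ and $\sum_{j,i}w_{ji}(a_j+a_i)=\sum_ka_k^2$. We get
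$$\big\|1_\Omega\|\Delta\|_{\mathcal S}\big\|_3^2\lesssim\sum_ka_k^2+\frac{JW}n+\alpha^2\lesssim\rho .$$

*Lower bound.* On $\Omega_S$, the conditional second moment of $M_{ji}$ is exactly $w_{ji}n^{-1}\|B_{ji}\|_{\mathcal S}^2$. On $\Omega$, $J_A\ge J-2$. Lemma 4.3(iii) and (4.10) therefore give
$$E1_{\Omega_S}M_{ji}^2\ge w_{ji}\{cJ/n-O(a_j+a_i+1/n)\}$$
for some absolute $c>0$.

By Hölder's inequality, replacing $\Omega_S$ by $\Omega$ costs at most $P(\Omega^c)^{1/3}$ times the bound in (4.11). This is absorbed when $c_1$ is small. By (4.9) and (4.3),
$$E1_\Omega r_{ji}^2\lesssim\omega_j\omega_i=w_{ji}\frac{(d_j+d_i)^2}{nd_j^2d_i^2}\lesssim w_{ji}(a_j+a_i+1/n).$$
Summing over $j$ and $i$ gives
$$\frac{JW}n\lesssim E1_\Omega\|\Delta\|_{\mathcal S}^2+\sum_ka_k^2+\frac Wn .$$
If $J$ exceeds a suitable constant, the last term is absorbed on the left. For smaller $J$, the claim follows directly from $W=2\sum_ja_j\le2(J\sum_ka_k^2)^{1/2}$. ∎

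### 4.5. Proofs of the theorems and corollaries

Take $c_0=c_1/2$. We will change the eigenvalues while keeping the same $\xi_k$. Primes and superscripts denote the objects built from the changed spectrum. The following comparison is a version of Wedin's (1972) theorem.

**Lemma 4.4.** *Suppose that $\lambda'$ differs from $\lambda$ only on a set $\mathcal M$, and that $\lambda_k,\lambda_k'\in[\lambda'_{J+1},\lambda'_J]$ for $k\in\mathcal M$. On the event $\Omega'$ that Proposition 4.1 provides for $\lambda'$,*
$$\|\hat P_J-\hat P_J'\|_{\mathcal S}^2\lesssim\sum_{k\in\mathcal M}\|\xi_k\|^2 .$$

*Proof.* Put $D=Y'-Y$. Let $Yv=sf$ and $Y'v'=s'f'$ be singular pairs, with left vector zero when the singular value is zero. From $\hat C'-\hat C=Y'^*D+D^*Y$ we get
$$|s'-s|\,|\langle v',v\rangle|\le|\langle f',Dv\rangle|+|\langle f,Dv'\rangle| .$$

Let $y$ be the midpoint of $s'_J$ and $s'_{J+1}$. If $s_{J+1}\le y$, square and sum over the first $J$ vectors $v'$ and all $v$ after the first $J$. Otherwise $s_J\ge y$, and we interchange the roles. In either case,
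$$\|\hat P_J-\hat P_J'\|_{\mathcal S}^2\le\frac{32\|D\|_{\mathcal S}^2}{(s'_J-s'_{J+1})^2}.$$
Finally, $\|D\|_{\mathcal S}^2\le\big(\sqrt{\lambda'_J}-\sqrt{\lambda'_{J+1}}\big)^2\sum_{k\in\mathcal M}\|\xi_k\|^2$. ∎

**Proof of Theorem 3.2.** Let $\rho^\circ$ be the right side of (3.2).

*Widening the gap.* By monotonicity, there are unique $y_+>\lambda_{J+1}$ and $y_-\in(0,\lambda_J)$ such that
$$\frac1n\sum_i\frac{y_+\lambda_i}{(y_+-\lambda_i)^2}=c_1=\frac1n\sum_j\frac{y_-\lambda_j}{(\lambda_j-y_-)^2}.$$
Put $\lambda'_j=\max(\lambda_j,y_+)$ and $\lambda'_i=\min(\lambda_i,y_-)$. This changes exactly the indices in $\mathcal M_0=\{k:a_k>c_1\}$, and $|\mathcal M_0|\lesssim\rho^\circ$.

Since $w_{ji}$ decreases in $\lambda_j/\lambda_i$, we have $a'_k\le\min(a_k,c_1)$. The operators $L^\circ$ and $L'$ differ only in rows and columns indexed by $\mathcal M_0$. Each row of either has expected squared norm at most one, so $E\|L^\circ-L'\|_{\mathcal S}^2\lesssim|\mathcal M_0|$.

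To handle the exceptional event of Proposition 4.1, we widen the gap further. Let $g_r=2^r\log(\lambda'_J/\lambda'_{J+1})$ for $0\le r\le r_*$, where $r_*$ is the first $r$ with $g_r\ge1$. Define
$$\lambda_j^{(r)}=\max(\lambda'_j,e^{g_r}\lambda'_{J+1}),\qquad\lambda_i^{(r)}=\lambda'_i,$$
so that $\lambda^{(0)}=\lambda'$. Proposition 4.1 applies to each of these spectra, with $\rho^{(r)}\lesssim\rho^\circ$. Let $\Omega_r$ be the resulting events, and let $E_r$ be the event that $\Omega_r$ is the first of them to occur.

For $r\ge1$, put $b_r=ng_r^2$ and $\mathcal M_r=\{j:\lambda_j^{(r)}\ne\lambda_j'\}$. Here $g_r<2$, and each $j\in\mathcal M_r$ has $w'_{j,J+1}\gtrsim1/b_r$. Consequently,
$$P(E_r)\lesssim b_r^{-3},\qquad|\mathcal M_r|\lesssim b_ra'_{J+1},\qquad\sum_{r\ge1}b_r^{-1}\lesssim a'_{J+1}\le1.\tag{4.12}$$

*Summing the errors.* On $E_r$, Lemma 4.4 gives
$$\|\hat P_J-P_J-L^\circ\|_{\mathcal S}^2\lesssim\|\Delta^{(r)}\|_{\mathcal S}^2+\Big(\sum_{k\in\mathcal M_0}\|\xi_k\|^2+\|L^\circ-L'\|_{\mathcal S}^2\Big)+V_r,$$
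where $V_0=0$ and
$$V_r=\sum_{k\in\mathcal M_r}\|\xi_k\|^2+\|L'-L^{(r)}\|_{\mathcal S}^2\qquad(r\ge1).$$

The bracket does not depend on $r$ and has expectation $\lesssim|\mathcal M_0|$. By Hölder's inequality and (4.12),
$$\sum_rE1_{E_r}\|\Delta^{(r)}\|_{\mathcal S}^2\lesssim\rho^\circ\sum_rP(E_r)^{1/3}\lesssim\rho^\circ .$$
By (4.1) and $a_k'\le1$, we have $\|V_r\|_3\lesssim|\mathcal M_r|$. Hence
$$\sum_{r\ge1}E1_{E_r}V_r\lesssim\sum_{r\ge1}|\mathcal M_r|\,b_r^{-2}\lesssim(a'_{J+1})^2\le\rho^\circ .$$

The event that no $\Omega_r$ occurs has probability $O(n^{-3})$. We always have $\|\hat P_J-P_J\|_{\mathcal S}^2\le2J$, and $\|L^\circ\|_{\mathcal S}^2$ has $L^3$ norm $\lesssim\sum_k\min(1,a_k)$. So this event contributes
$$\lesssim Jn^{-3}+n^{-2}\sum_k\min(1,a_k)\lesssim\rho^\circ .\qquad∎$$

**Proof of Theorem 3.1.** The upper bound follows from Theorem 3.2, since
$$E\|L-L^\circ\|_{\mathcal S}^2\le2\sum_ka_k1\{a_k>1\}\le2\Psi .$$

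For the lower bound, put $q_k=\|(\hat P_J-P_J)v_k\|$. Then $|(\hat P_J-P_J)_{kk}|=q_k^2$, whereas $L_{kk}=0$. Hence
$$\|\Delta v_k\|\ge\max\big(q_k^2,\ \|Lv_k\|-q_k\big)\ge\tfrac14\min\big(\|Lv_k\|,\|Lv_k\|^2\big).$$
By (4.1), $E\|Lv_k\|^4\lesssim a_k^2$. The Paley–Zygmund inequality then gives $P(\|Lv_k\|^2\ge a_k/2)\gtrsim1$.

The variable $\sum_k\min(a_k,a_k^2)1\{\|Lv_k\|^2\ge a_k/2\}$ is therefore at most $\Psi$ and has mean $\gtrsim\Psi$. It follows that, for some $c=c(K)>0$,
$$P\big(\|\Delta\|_{\mathcal S}^2\ge c\Psi\big)\ge c.\tag{4.13}$$
In particular, $E\|\Delta\|_{\mathcal S}^2\gtrsim\Psi$.

Next take $\lambda'$ from the preceding proof. We have
$$W\le W'+O(\Psi),\qquad\sum_k(a'_k)^2\le\Psi,\qquad E\|L-L'\|_{\mathcal S}^2+|\mathcal M_0|\lesssim\Psi .$$
Proposition 4.1 and Lemma 4.4 give
$$\frac{JW}n\lesssim E1_{\Omega_0}\|\Delta'\|_{\mathcal S}^2+\Psi+n^{-2}\lesssim E\|\Delta\|_{\mathcal S}^2+n^{-2}.$$
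This completes the proof of (3.1).

Finally, suppose that $NW\ge b$, and allow constants to depend on $b$. Then $N^{-2}\lesssim JW/N$, so the additive term is not needed in the upper bound. In the lower bound it is absorbed if $JNW$ exceeds a large constant. Otherwise $J\lesssim1$ and $W\asymp1/N$, so $\Psi\gtrsim W^2/J\gtrsim N^{-2}$, and (4.13) absorbs it. ∎

**Proof of Corollary 3.1.** For $0<\varepsilon\le1$,
$$\varepsilon\sum_ka_k1\{a_k>\varepsilon\}\le\Psi\le\varepsilon W+\sum_ka_k1\{a_k>\varepsilon\}.$$
So statement 3 is equivalent to $\Psi=o(W)$. This implies statement 1 by Theorem 3.1. Statement 1 implies statement 2 by Markov's inequality, and statement 2 implies $\Psi=o(W)$ by (4.13). ∎

**Proof of Corollary 3.2.** When $j$ and $i$ are comparable, $w_{ji}\asymp j^2/\{N(i-j)^2\}$. When $i\ge2j$, $w_{ji}\asymp(j/i)^\beta/N$. Summing gives
$$a_k\asymp\frac s{|k-J-1/2|}\quad\text{for }J/2\le k\le2J,$$
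$$a_k\asymp\frac JN\min\Big(\frac kJ,\frac Jk\Big)^\beta\quad\text{otherwise}.$$
Since $s\le J$, it follows that
$$W\asymp s\log(2J),\qquad\Psi\asymp s\log(1+s),$$
$$\sum_k\min(1,a_k^2)\lesssim\min(s,s^2),\qquad\sum_k\min(1,a_k)\lesssim s\log\frac{2J}{\max(1,s)}.$$
Using $J/N=s/J$, we see that $JW/N\lesssim\Psi$ and that the right side of (3.2) is $\lesssim\min(s,s^2)$. The three displayed estimates of the corollary now follow from Theorems 3.1 and 3.2. The ratio $\log(1+s)/\log(2J)$ tends to zero exactly when $J\le N^{1/2+o(1)}$.

Now let $J=o(N)$. If $J\le N^{1/4}$, then eventually $L^\circ=L$, and the relative error tends to zero. Otherwise, $L^\circ$ retains all pairs whose indices lie at distance between a constant multiple of $\max(1,s)$ and $J/2$ from $J$. These pairs give
$$E\|L^\circ\|_{\mathcal S}^2\gtrsim s\log\min(J,N/J).$$
The logarithm diverges, while the mean squared remainder is $O(s)$. ∎
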